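\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ber}{Ber}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\conn}{\mathrm{conn}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\sm}{\setminus}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Path Subadditivity for All Graphs and All Channels,\\ up to a Factor $9/8$ per Vertex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2019, Abbe and Boix-Adser\`a \cite{AB19} showed that in spin synchronization on a series-parallel graph, the Chi-squared mutual information between the terminals is at most the sum of the informations carried by the paths between them. They conjectured the same for all graphs. On general graphs with asymmetric channels, the known bound \cite{PW20} replaces the information of each edge by its strong data-processing (SDPI) constant, which can be almost twice as large.

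We prove path subadditivity for every finite graph and arbitrary channels, up to a factor of at most $9/8$ for each interior vertex of a path. Vertices removed by series-parallel reductions incur no factor. As a consequence, weak recovery is impossible on any sequence of graphs whose matrices of edge informations have spectral radius bounded by a constant less than $8/9$. The SDPI gives $1/2$, and no value above $1$ is possible. The proof reduces the problem to least-squares interpolation on the Boolean cube.

The same reduction gives a bound with no multiplicative loss when all edges are weak. It yields the Kesten--Stigum converse for the two-community block model without passing through broadcasting on trees.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Spin synchronization model}

Throughout, $G=(V,E)$ is a finite graph, possibly with parallel edges but without self-loops. Its vertices carry independent uniform spins $X_i\in\{-1,+1\}$. For an edge $e$ with endpoints $i,j$, put $X_e=X_iX_j$. Given $X$, the observations $Y_e\sim Q_e(\cdot\mid X_e)$ are independent. The channels $Q_e$ and their output spaces are arbitrary. Following \cite{AB19}, we call $(X,Y)$ a \emph{spin synchronization model}.

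For $u\in V$ and $W\subseteq V\sm\{u\}$, we study the Chi-squared mutual information, which in this model is
\[
I_2(X_u;X_W\mid Y)=\EE\big[\EE[X_u\mid X_W,Y]^2\big].
\]
The usual mutual information, in bits, lies between $I_2/2$ and $I_2$; see \cite[Appendix A]{AB19} for both facts. Our bounds depend on each channel through two numbers.

\begin{definition}
Let $\theta_e=\EE[X_e\mid Y_e]$ and $\kappa_e=\EE[\theta_e^3]$. The \emph{information} and the \emph{skew} of the edge $e$ are
\[
\gamma_e=\EE[\theta_e^2],\qquad \sigma_e=|\kappa_e|/\gamma_e\in[0,1],
\]
with $\sigma_e=0$ if $\gamma_e=0$.
\end{definition}

Paths are self-avoiding, and $\cP_G(u,W)$ is the set of paths from $u$ to $W$ that meet $W$ only at their last vertex. Along a path $P$ from $u$ to $v$ the pairs $(X_e,Y_e)$ are independent, so the information carried by $P$ is
\[
I_2(P):=I_2(X_u;X_v\mid Y_{E(P)})=\prod_{e\in E(P)}\gamma_e .
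\]

\subsection{Main result}

Evans, Kenyon, Peres and Schulman \cite{EKPS} proved that information is subadditive over paths for broadcasting on trees. Abbe and Boix-Adser\`a \cite[Theorem 1.2]{AB19} proved that
\begin{equation}\label{eq:AB}
I_2(X_u;X_v\mid Y)\le\sum_{P\in\cP_G(u,v)}I_2(P)
\end{equation}
for arbitrary channels when $G$ is series-parallel with terminals $u,v$. They conjectured \eqref{eq:AB} for all graphs \cite[Conjecture 4.1]{AB19}. Our main result removes the hypothesis on the graph at a small explicit cost. Define the nondecreasing function $c:[0,1]\to[1,9/8]$ by
\[
c(\sigma)=\begin{cases}1,&\sigma\le 1/2,\\[2pt] \dfrac{(1+2\sigma)^2}{8\sigma},&\sigma\ge 1/2.\end{cases}
\]

\begin{theorem}\label{thm:main}
For every finite graph $G$, all edge channels, and all $u\in V$ and $W\subseteq V\sm\{u\}$,
\[
I_2(X_u;X_W\mid Y)\le\sum_{P\in\cP_G(u,W)}\Big(\frac98\Big)^{|E(P)|-1}I_2(P).
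\]
More precisely, the summand may be replaced by
\[
\wt(P):=I_2(P)\prod_{e\in E(P):\,u\notin e}c(\sigma_e).
\]
\end{theorem}

The factor $9/8$ need not be paid inside series-parallel pieces of the graph.

\begin{corollary}\label{cor:core}
Suppose that $G$ is obtained from a graph $G^*$ by replacing each edge by a series-parallel graph whose terminals are the endpoints of that edge, and that $\{u\}\cup W\subseteq V(G^*)$. Let $k(P)$ be the number of interior vertices of $P$ that lie in $V(G^*)$. Then
\[
I_2(X_u;X_W\mid Y)\le\sum_{P\in\cP_G(u,W)}\Big(\frac98\Big)^{k(P)}I_2(P).
\]
\end{corollary}

The theorem of \cite{AB19} is the case in which $G^*$ is a single edge. Theorem \ref{thm:main} gives the conjectured inequality \eqref{eq:AB} exactly when all skews are at most $1/2$. For larger skews we do not settle the conjecture. We can, however, exchange the multiplicative loss for an additive one that vanishes when each edge is weak. Let $\conn_{G,\gamma}(u,W)$ be the probability that the open cluster $\cC$ of $u$ meets $W$ when each edge $e$ is open independently with probability $\gamma_e$.

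\begin{theorem}\label{thm:weak}
Let $G$ be simple and let the channels be arbitrary. Suppose that $\gamma_e\le\varepsilon$ for every edge and $\sum_{e\ni i}\gamma_e\le D$ for every vertex $i$, where $D\ge1$. Then for every integer $L\ge1$,
\[
I_2(X_u;X_W\mid Y)\le\conn_{G,\gamma}(u,W)+\PP[|\cC|>L]+2\varepsilon L^2(20D)^L .
\]
\end{theorem}

\subsection{Comparison to previous results}

\paragraph{Comparison to \cite{AB19} and \cite{AB20}}
The argument of \cite{AB19} repeatedly replaces a two-terminal subgraph by a single channel. It does not reach even the Wheatstone bridge, which has five edges. The bound $I_2\le\conn_{G,\gamma}(u,W)$ of \cite{AB20} holds on all graphs and implies \eqref{eq:AB}, but it assumes symmetric channels, which have skew zero. Theorem \ref{thm:main} restricts neither the graph nor the channels.

\paragraph{Comparison to \cite{PW20}}
To our knowledge, the best earlier bound covering all graphs and all channels is that of Polyanskiy and Wu \cite[Theorem 2]{PW20}. It states that the mutual information in bits is at most $\conn_{G,\eta}(u,W)$, where $\eta_e$ is the SDPI constant of $Q_e$. In our notation, the formula for this constant for binary inputs \cite{PW17,PW20} reads
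\begin{equation}\label{eq:eta}
\eta_e=\sup_{|r|<1}\,(1-r^2)\,\EE\Big[\frac{\theta_e^2}{1+r\theta_e}\Big].
\end{equation}
A union bound turns their result into a sum over paths with edge weights $\eta_e$. Our edge weights are never larger, and are strictly smaller whenever $\sigma_e>0$:
\[
c(\sigma_e)\gamma_e\le\big(1+\sigma_e^2/8\big)\gamma_e,\qquad \big(1+\sigma_e^2/4\big)\gamma_e\le\eta_e\le2\gamma_e .
\]
For the first inequality, note that $c(\sigma)-1=(2\sigma-1)^2/(8\sigma)$ and $0\le2\sigma-1\le\sigma^2$ on $[1/2,1]$. For the second, Jensen's inequality bounds the expectation in \eqref{eq:eta} below by $\gamma_e/(1+r\kappa_e/\gamma_e)$, and we take $r=-\kappa_e/(2\gamma_e)$. The third follows from $|\theta_e|\le1$, and Section \ref{sec:lattice} shows that its constant $2$ is approached.

A connection probability can be much smaller than a path sum, so Theorem \ref{thm:main} does not imply the bound of \cite{PW20}, which also allows more general labels. Section \ref{sec:lattice} shows that the smaller weights can give a better threshold even on the square lattice.

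\paragraph{Related techniques}
We bound the norm of a conditional expectation by the norm of another random variable with the same conditional expectation. Dual certificates of this kind are used by Sohn and Wein \cite{SW25} to limit low-degree estimators; the ones constructed here apply to all estimators. Removing one edge at a time next to the revealed set follows \cite{PW20}, and self-avoiding walk bounds on spin correlations go back to Fisher \cite{Fisher}. The positivity in Lemma \ref{lem:mu} is that of the high-temperature expansion of an Ising ferromagnet. Lemma \ref{lem:kant} is a variant of Kantorovich's inequality \cite{Kant}, whose constant for condition number $2$ is $9/8$.

\section{Asymmetric synchronization on graphs with cycles}

\subsection{A spectral criterion}

Let $n=|V|$, and let $\Gamma_{ij}$ be the sum of $\gamma_e$ over the edges joining $i$ and $j$.

\begin{corollary}\label{cor:spectral}
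If the matrix $\Gamma$ has spectral radius $\rho<8/9$, then with $C_\rho=\rho/(1-9\rho/8)$,
\[
\sum_{u\ne v}I_2(X_u;X_v\mid Y)\le C_\rho\, n .
\]
Hence every estimator $\hat X(Y)\in\{-1,+1\}^V$ satisfies $\EE[\langle\hat X,X\rangle^2]/n^2\le 1/n+\sqrt{C_\rho/n}$.
\end{corollary}

\begin{proof}
Every path is a walk, so Theorem \ref{thm:main} bounds the sum by $\sum_{k\ge1}(9/8)^{k-1}\mathbf 1^{\top}\Gamma^k\mathbf 1\le C_\rho n$. The second claim follows from $\EE[\hat X_u\hat X_vX_uX_v]\le I_2(X_u;X_v\mid Y)^{1/2}$ and Cauchy--Schwarz.
\end{proof}

With the weights $\eta_e\le2\gamma_e$, the same argument requires $\rho<1/2$. The constant cannot exceed $1$, because in the block model of Section \ref{sec:sbm} weak recovery is possible once $\rho$ tends to a limit greater than $1$ \cite{Mas14,MNS18}.

\subsection{Block models on lattices: Chi-squared versus SDPI}\label{sec:lattice}

Take $Q_e(\cdot\mid+1)=\Ber(p)$ and $Q_e(\cdot\mid-1)=\Ber(q)$. Then $\theta_e$ has mean zero and takes the two values $\alpha=\frac{p-q}{p+q}$ and $-\beta=-\frac{p-q}{2-p-q}$. It follows that $\gamma_e=\alpha\beta$ and $\sigma_e=|\alpha-\beta|$. For the Z-channel, $q=0$, this and \eqref{eq:eta} give
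\[
\gamma_e=\frac{p}{2-p},\qquad\sigma_e=1-\gamma_e,\qquad\eta_e=p .
\]
As $p\to0$, the ratio of $\eta_e$ to our weight $c(\sigma_e)\gamma_e$ tends to $16/9$.

Put this channel on the box $[-m,m]^d\subset\ZZ^d$, with $u$ the origin and $W$ the boundary. By Theorem \ref{thm:main}, the information decays exponentially in $m$ whenever $c(\sigma_e)\gamma_e$ is less than the reciprocal of the connective constant of $\ZZ^d$.
\begin{itemize}
\item For $d=2$ the connective constant is less than $2.68$ \cite{PT00}. At $p=0.53$ we have $c(\sigma_e)\gamma_e<0.367<1/2.68$, so there is decay at this value, and for all smaller $p$ by data processing. The bound of \cite{PW20} stops at the percolation threshold $p=1/2$ \cite{Kes80}.
\item In general the connective constant is at most $2d-1$, so for large $d$ there is decay up to $p=(8/9-o(1))/d$. The percolation threshold is $(1/2+o(1))/d$ \cite{Kes90}.
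\end{itemize}

This gain cannot come from a better choice of edge probability in a percolation bound. Indeed, $k$ parallel Z-channels are equivalent to one Z-channel with parameter $1-(1-p)^k$, for which $1-I_2\le2(1-p)^k$. If $I_2\le\conn_{G,p'}$ held on all graphs, then $(1-p')^k\le2(1-p)^k$ for all $k$, and so $p'\ge p=\eta_e$.

\subsection{The stochastic block model}\label{sec:sbm}

Now let $G=K_n$, $p=a/n$ and $q=b/n$, so that $n\gamma_e\to\lambda:=\frac{(a-b)^2}{2(a+b)}$. Apply Theorem \ref{thm:weak} with $W=\{v\}$, $\varepsilon=O(1/n)$ and $D=O(1)$. By symmetry, $\conn_{G,\gamma}(u,v)\le\PP[|\cC|>L]+L/(n-1)$. For fixed $L$, the quantity $\PP[|\cC|>L]$ converges to the probability that a Poisson$(\lambda)$ branching process has more than $L$ individuals. Letting $n\to\infty$ and then $L\to\infty$ gives
\[
I_2(X_u;X_v\mid Y)\to0\qquad\text{whenever }(a-b)^2\le2(a+b).
\]
This is the theorem of Mossel, Neeman and Sly \cite{MNS15}. Obtaining it without a reduction to broadcasting on trees was the application proposed for the conjecture in \cite{AB19}. The SDPI bound reaches only $(\sqrt a-\sqrt b)^2\le1$ \cite[Proposition 7]{PW20}.

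\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The proof has two ingredients: (i) the information is at most the value of a least-squares problem (Proposition \ref{prop:cert}), and (ii) the effect of one edge on that value is controlled by the effect of the edges at the next vertex (Lemma \ref{lem:edge}). We state both here and prove them in Appendix \ref{app:cert}.

Fix $u$. For $F\subseteq E$, let $\cM_F$ be the space of real multilinear polynomials in the variables $(t_e)_{e\in F}$. For $\omega\subseteq F$, we write $h(\omega)$ for the value of $h\in\cM_F$ at the indicator vector of $\omega$. Each $h\in\cM_F$ has a unique expansion
\[
h(t)=\sum_{S\subseteq F}\hat h(S)\prod_{e\in S}(t_e-\gamma_e).
\]
For $K\subseteq V$, define
\begin{gather*}
\mu_K(S)=\EE\Big[\prod_{e\in S}\big(\gamma_e(1-\gamma_e)+|\kappa_e|X_e\big)\ \Big|\ X_i=+1\text{ for all }i\in K\Big],\\
\langle f,h\rangle_K=\sum_S\mu_K(S)\hat f(S)\hat h(S),\qquad\|h\|_K^2=\langle h,h\rangle_K .
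\end{gather*}
The weights $\mu_K(S)$ are nonnegative (Lemma \ref{lem:mu}), so $\|\cdot\|_K$ is a seminorm.

\begin{definition}
An \emph{$(F,K)$-certificate} is a polynomial $h\in\cM_F$ such that $h(\omega)=1$ for every $\omega\subseteq F$ that connects $u$ to $K$. (If $u\in K$, every $\omega$ does so.) Let $B(F,K)$ be the minimum of $\|h\|_K^2$ over all $(F,K)$-certificates.
\end{definition}

The certificates form a finite-dimensional affine space containing the constant $1$, so the minimum is attained.

\begin{proposition}\label{prop:cert}
$I_2(X_u;X_W\mid Y)\le B(E,W)$.
\end{proposition}

Write $K+w$ for $K\cup\{w\}$, and $F^{-w}$ for the set of edges of $F$ that are not incident to $w$.

\begin{lemma}\label{lem:edge}
Let $u\notin K$, let $e\in F$ join a vertex of $K$ to a vertex $w$, and put $F'=F\sm\{e\}$. Then
\[
B(F,K)-B(F',K)\le
\begin{cases}
0,&w\in K,\\
\gamma_e,&w=u,\\
c(\sigma_e)\gamma_e\,\big[B(F',K+w)-B(F^{-w},K+w)\big],&\text{otherwise.}
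\end{cases}
\]
\end{lemma}

\begin{proof}[Proof (of Theorem \ref{thm:main})]
For $u\notin K$ and $z\in K$, let $\cP(F,K,z)$ be the set of paths in $F$ from $u$ to $z$ that meet $K$ only at $z$. We prove by induction on $|F|$, for all such $K$ and $z$ at once, that
\begin{equation}\label{eq:induction}
B(F,K)-B(F^{-z},K)\le\sum_{P\in\cP(F,K,z)}\wt(P).
\end{equation}
If no edge of $F$ is incident to $z$, the left side is zero. Otherwise choose $e\in F$ joining $z$ to some vertex $w$, and let $F'=F\sm\{e\}$. By the inductive hypothesis, $B(F',K)-B(F^{-z},K)$ is at most the total weight of the paths in $\cP(F,K,z)$ that do not use $e$. It remains to bound $B(F,K)-B(F',K)$ by the total weight of those that end with $e$.

If $w\in K$ there are no such paths, and if $w=u$ there is one, of weight $\gamma_e$. In both cases Lemma \ref{lem:edge} is the required bound. In the remaining case, Lemma \ref{lem:edge} and the inductive hypothesis for $(F',K+w,w)$ give
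\[
B(F,K)-B(F',K)\le c(\sigma_e)\gamma_e\sum_{P'\in\cP(F',K+w,w)}\wt(P').
\]
Appending $e$ is a bijection from $\cP(F',K+w,w)$ to the paths of $\cP(F,K,z)$ that end with $e$, and it multiplies the weight by $c(\sigma_e)\gamma_e$. This proves \eqref{eq:induction}.

Now take $K=W$ and $F=E$, and use \eqref{eq:induction} to delete the edges at each $z\in W$ in turn. At the end no configuration connects $u$ to $W$, so $h=0$ is a certificate. Therefore $B(E,W)\le\sum_{P\in\cP_G(u,W)}\wt(P)$, and Proposition \ref{prop:cert} finishes the proof.
\end{proof}

\begin{proof}[Proof (of Corollary \ref{cor:core})]
Let $H_f$ be the series-parallel graph that replaces an edge $f$ of $G^*$ with endpoints $i,j$. Given the spins on $V(G^*)$, the blocks $Y_{E(H_f)}$ are independent. Flipping all spins of $H_f$ shows that the law of each block depends only on $X_iX_j$. The blocks thus form a spin synchronization model on $G^*$, and \eqref{eq:AB} gives $\gamma_f\le\sum_{P\in\cP_{H_f}(i,j)}I_2(P)$. Apply Theorem \ref{thm:main} to $G^*$ and expand the products. A path in $\cP_G(u,W)$ is exactly a path in $\cP_{G^*}(u,W)$ together with a choice of path through $H_f$ for each of its edges $f$.
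\end{proof}

\section{Future directions}

\paragraph{Removing the factor $9/8$}
The factor enters only through Lemma \ref{lem:kant}, whose constant cannot be lowered at $\sigma=1$. Equality holds on $\RR^2$ for $N_0(x,y)=x^2$, $N_1(x,y)=y^2$, $\phi=(4,2)$ and $d=(3,3)$. We know of no synchronization model that needs any factor above $1$. A proof of \eqref{eq:AB} by this route would have to use more about the optimal certificates than the one orthogonality relation in that lemma.

\paragraph{Decay rates for weak edges}
The additive error in Theorem \ref{thm:weak} does not decrease with the distance from $u$ to $W$. Theorem \ref{thm:main} gives exponential decay for arbitrary channels when $\max_i\sum_{e\ni i}\gamma_e<8/9$. A step toward the conjecture would be to replace $8/9$ here by a constant that tends to $1$ as $\max_e\gamma_e\to0$.

\appendix

\section{Properties of certificates}\label{app:cert}

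Let $\bar Q_e$ be the marginal law of $Y_e$. By Bayes' rule, $Q_e(dy\mid x)=(1+x\theta_e(y))\bar Q_e(dy)$. Put
\[
T_e=X_e\theta_e .
\]
Then $(X,Y)$ has density $\prod_e(1+T_e)$ with respect to the product of the uniform measure on spins and the measures $\bar Q_e$. Given $X$, the $T_e$ are independent. Since $\EE[\theta_e]=0$,
\begin{equation}\label{eq:moments}
\EE[T_e\mid X]=\gamma_e,\qquad\Var(T_e\mid X)=\gamma_e(1-\gamma_e)+\kappa_eX_e .
\end{equation}
The variance is nonnegative for both values of $X_e$, so $|\kappa_e|\le\gamma_e(1-\gamma_e)$.

\begin{lemma}\label{lem:mu}
Let $w\notin K$ and $S\subseteq E$.
\begin{enumerate}
\item[(a)] $0\le\mu_K(S)\le\mu_{K+w}(S)\le2\mu_K(S)$.
\item[(b)] If no edge of $S$ is incident to $w$, then $\mu_{K+w}(S)=\mu_K(S)$.
\item[(c)] If $e\notin S$ joins a vertex of $K$ to $w$, then
\[
\mu_K(S\cup\{e\})=\gamma_e(1-\gamma_e)\mu_K(S)+|\kappa_e|\big(\mu_{K+w}(S)-\mu_K(S)\big).
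\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathrm{odd}(H)$ be the set of vertices of odd degree in an edge set $H$. Expanding the product that defines $\mu_K(S)$ gives
\begin{equation}\label{eq:expansion}
\mu_K(S)=\sum_{H\subseteq S:\ \mathrm{odd}(H)\subseteq K}\ \prod_{e\in H}|\kappa_e|\prod_{e\in S\sm H}\gamma_e(1-\gamma_e).
\end{equation}
This proves (b) and the first two inequalities of (a). Next, call that product $R$. It is nonnegative because $|\kappa_e|\le\gamma_e(1-\gamma_e)$. With all expectations conditioned on the spins in $K$ being $+1$, we have $\mu_K(S)=\EE[R]$ and $\mu_{K+w}(S)=\EE[(1+X_w)R]\le2\EE[R]$, which completes (a). Part (c) follows because $X_e=X_w$ under this conditioning and $\EE[X_wR]=\mu_{K+w}(S)-\mu_K(S)$.
\end{proof}

\begin{proof}[Proof (of Proposition \ref{prop:cert})]
Let $h$ be an $(E,W)$-certificate. By multilinear interpolation, $1-h$ is a linear combination of the polynomials
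\[
\delta_\omega(t)=\prod_{e\in\omega}t_e\prod_{e\notin\omega}(1-t_e),
\]
over the sets $\omega$ that do not connect $u$ to $W$. Fix such a set. Multiplying $X_u\delta_\omega(T)$ by the density of $(X,Y)$ gives
\[
X_u\prod_{e\in\omega}T_e(1+T_e)\prod_{e\notin\omega}(1-\theta_e^2).
\]
Hold $Y$ fixed and flip all spins in the component of $u$ in $(V,\omega)$. This preserves $X_W$ and every $T_e$ with $e\in\omega$, and it changes the sign of $X_u$. The last display therefore changes sign, and so $\EE[X_u\delta_\omega(T)\mid X_W,Y]=0$. It follows that
\[
\EE[X_u\mid X_W,Y]=\EE[X_uh(T)\mid X_W,Y].
\]
By Jensen's inequality, conditional independence and \eqref{eq:moments},
\begin{align}
I_2(X_u;X_W\mid Y)&\le\EE[h(T)^2]=\sum_S\hat h(S)^2\,\EE\prod_{e\in S}\big(\gamma_e(1-\gamma_e)+\kappa_eX_e\big)\notag\\
&=\sum_S\hat h(S)^2\sum_{H\subseteq S:\ \mathrm{odd}(H)=\emptyset}\ \prod_{e\in H}\kappa_e\prod_{e\in S\sm H}\gamma_e(1-\gamma_e).\label{eq:even}
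\end{align}
By \eqref{eq:expansion}, the inner sum is at most $\mu_W(S)$. Minimizing over $h$ proves the proposition.
\end{proof}

\begin{lemma}\label{lem:kant}
Let $N_0,N_1$ be positive semidefinite symmetric bilinear forms on a real vector space, and write $N_i(f)=N_i(f,f)$. Suppose that $N_0(\phi,d)+N_1(\phi,d)=N_0(d)+N_1(d)$. Then for $\sigma\in[0,1]$,
\[
N_0(d)+(1+\sigma)N_1(d)\le c(\sigma)\big(N_0(\phi)+2N_1(\phi)\big).
\]
\end{lemma}

\begin{proof}
The left side is nondecreasing in $\sigma$ and $c$ is constant on $[0,1/2]$, so we may assume $\sigma\ge1/2$. Put $\nu=1+2\sigma$. By the hypothesis, the left side equals
\[
\big[\nu N_0(\phi,d)-2\sigma N_0(d)\big]+\big[\nu N_1(\phi,d)-\sigma N_1(d)\big].
\]
Completing the square in each bracket bounds this by $\frac{\nu^2}{8\sigma}N_0(\phi)+\frac{\nu^2}{4\sigma}N_1(\phi)$.
\end{proof}

\begin{proof}[Proof (of Lemma \ref{lem:edge})]
If $w\in K$, then $e$ has no effect on whether $u$ is connected to $K$. Every $(F',K)$-certificate is then an $(F,K)$-certificate, which gives the first case. From now on $w\notin K$. We use the first-order condition for an optimal $(F_0,K)$-certificate $h^*$, for any $F_0\subseteq E$:
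\begin{equation}\label{eq:orth}
\langle h^*,f\rangle_K=0\quad\text{if $f\in\cM_{F_0}$ vanishes at every $\omega\subseteq F_0$ that connects $u$ to $K$.}
\end{equation}
Define
\[
N_0=2\langle\cdot,\cdot\rangle_K-\langle\cdot,\cdot\rangle_{K+w},\qquad N_1=\langle\cdot,\cdot\rangle_{K+w}-\langle\cdot,\cdot\rangle_K .
\]
Both forms are positive semidefinite by Lemma \ref{lem:mu}(a), and
\[
\|f\|_K^2=N_0(f)+N_1(f),\qquad\|f\|_{K+w}^2=N_0(f)+2N_1(f).
\]

\emph{(Step 1) A certificate that uses $e$.} Let $h_0$ and $h_1$ be optimal certificates for $(F',K)$ and $(F',K+w)$. Put $d=h_1-h_0$ and
\[
h=(1-t_e)h_0+t_eh_1=(h_0+\gamma_ed)+(t_e-\gamma_e)d .
\]
Suppose that $\omega\subseteq F$ connects $u$ to $K$. If $e\notin\omega$, then $h(\omega)=h_0(\omega)=1$. If $e\in\omega$, then $\omega\sm\{e\}$ connects $u$ to $K+w$, and $h(\omega)=h_1(\omega\sm\{e\})=1$. So $h$ is an $(F,K)$-certificate.

Since $h_1$ is also an $(F',K)$-certificate, \eqref{eq:orth} gives $\langle h_0,d\rangle_K=0$. By Lemma \ref{lem:mu}(c),
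\[
\|h\|_K^2=\|h_0\|_K^2+\gamma_e^2\|d\|_K^2+\gamma_e(1-\gamma_e)\|d\|_K^2+|\kappa_e|N_1(d).
\]
Hence
\begin{equation}\label{eq:increment}
B(F,K)-B(F',K)\le\gamma_e\big(N_0(d)+(1+\sigma_e)N_1(d)\big).
\end{equation}

\emph{(Step 2) The case $w=u$.} Here $h_1=1$, so $\|h_0\|_K^2+\|d\|_K^2=\|1\|_K^2=1$. The polynomials $d$ and $-h_0$ differ only in the coefficient of $S=\emptyset$, to which $N_1$ gives weight zero. Thus $N_1(d)=N_1(h_0)\le\|h_0\|_K^2$, and the right side of \eqref{eq:increment} is at most $\gamma_e(\|d\|_K^2+\|h_0\|_K^2)=\gamma_e$.

\emph{(Step 3) The case $w\ne u$.} Let $g$ be an optimal $(F^{-w},K)$-certificate. The vertex $w$ is isolated in $F^{-w}$, so the pairs $(F^{-w},K)$ and $(F^{-w},K+w)$ have the same certificates. By Lemma \ref{lem:mu}(b) the two seminorms agree on $\cM_{F^{-w}}$. Therefore $\|g\|_{K+w}^2=B(F^{-w},K+w)$.

Put $\phi=h_1-g$. We claim that
\begin{equation}\label{eq:g}
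\langle g,f\rangle_K=\langle g,f\rangle_{K+w}=0\qquad\text{for }f\in\{d,\phi\}.
\end{equation}
Let $\bar f\in\cM_{F^{-w}}$ be obtained from $f$ by setting $t_{e'}=\gamma_{e'}$ for each edge $e'$ incident to $w$. This keeps the coefficients $\hat f(S)$ with $S\subseteq F^{-w}$, and $\hat g$ is supported on such sets. By Lemma \ref{lem:mu}(b), both inner products in \eqref{eq:g} equal $\langle g,\bar f\rangle_K$. Now suppose that $\omega\subseteq F^{-w}$ connects $u$ to $K$. By multilinearity, $\bar f(\omega)$ is an average of the values $f(\omega\cup J)$ over $J\subseteq F'\sm F^{-w}$. At each of these points $h_0=h_1=g=1$, so $\bar f(\omega)=0$. The claim follows from \eqref{eq:orth} applied to $g$.

Since $\phi=d+h_0-g$, the relations $\langle h_0,d\rangle_K=0$ and \eqref{eq:g} give $\langle\phi,d\rangle_K=\|d\|_K^2$. This is the hypothesis of Lemma \ref{lem:kant}, so
\begin{align*}
N_0(d)+(1+\sigma_e)N_1(d)&\le c(\sigma_e)\|\phi\|_{K+w}^2\tag{Lemma \ref{lem:kant}}\\
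&=c(\sigma_e)\big(\|h_1\|_{K+w}^2-\|g\|_{K+w}^2\big)\tag{by \eqref{eq:g}}\\
&=c(\sigma_e)\big(B(F',K+w)-B(F^{-w},K+w)\big).
\end{align*}
Substituting this into \eqref{eq:increment} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:weak}}

For a set $H$ of edges, write $\gamma^H=\prod_{e\in H}\gamma_e$, and similarly for other edge weights. Call $H$ \emph{even} if $\mathrm{odd}(H)=\emptyset$.

\begin{proof}[Proof (of Theorem \ref{thm:weak})]
\emph{(Step 1) Expansion over even sets.} Let $h\in\cM_E$ be the polynomial whose value at $\omega$ is the indicator that the cluster $\cC$ of $u$ in $\omega$ meets $W$ or has more than $L$ vertices. It is an $(E,W)$-certificate. Its mixed partial derivative in the variables of $H$ is
\[
\partial_Hh=\sum_{S\supseteq H}\hat h(S)\prod_{e\in S\sm H}(t_e-\gamma_e).
\]
Let $\omega$ be the bond percolation with probabilities $\gamma_e$. Exchanging the sums in \eqref{eq:even} and using Parseval's identity gives
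\begin{equation}\label{eq:deriv}
I_2(X_u;X_W\mid Y)\le\sum_{H\text{ even}}\kappa^H\,\EE\big[\partial_Hh(\omega)^2\big].
\end{equation}
The term $H=\emptyset$ is at most $\conn_{G,\gamma}(u,W)+\PP[|\cC|>L]$. Let $\Sigma$ be the sum of the other terms. We may assume that $10\varepsilon DL^2\le1$, since otherwise the bound of the theorem exceeds $1$.

\emph{(Step 2) Each contributing set is attached to a small tree.} On the Boolean cube,
\[
1-h=\sum_A\mathbf 1[\cC=A],
\]
where $A$ ranges over the vertex sets with $u\in A$, $|A|\le L$ and $A\cap W=\emptyset$. The term indexed by $A$ depends only on the edges that touch $A$. It vanishes unless the open edges contain a spanning tree of $A$. So if $H\neq\emptyset$ and $\partial_Hh(\omega)\ne0$, there is a tree $\tau\subseteq\omega\cup H$ that contains $u$, has at most $L$ vertices, and touches every edge of $H$. (The tree may be the single vertex $u$.) Also, $\partial_Hh(\omega)$ is a signed sum of $2^{|H|}$ values of $h$, so its square is at most $4^{|H|}$. Using $|\kappa_e|\le\gamma_e$ and a union bound,
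\[
\Sigma\le\sum_\tau\sum_H(4\gamma)^H\gamma^{\tau\sm H}.
\]
Here $\tau$ ranges over the trees containing $u$ with at most $L$ vertices, and $H$ over the nonempty even sets all of whose edges touch $\tau$.

\emph{(Step 3) Summation.} Fix $\tau$, with vertex set $A$. Summing over the possible sets $H\cap\tau$ contributes a factor of at most $(5\gamma)^\tau$. The set $H'=H\sm\tau$ is nonempty, because $H$ contains a cycle. It consists of some edges inside $A$ and, for each $j\notin A$, an even number of edges between $j$ and $A$. Let $s_j$ be the sum of $\gamma_e$ over the edges between $j$ and $A$. Then $s_j\le\varepsilon L$, since $G$ is simple, and $\sum_js_j\le DL$. Hence
\[
\sum_{H'}(4\gamma)^{H'}\le(1+4\varepsilon)^{L^2/2}\prod_{j\notin A}\cosh(4s_j)-1\le e^{2\varepsilon L^2+8\varepsilon DL^2}-1\le20\varepsilon DL^2 .
\]
There are at most $4^k$ rooted plane trees with $k$ edges, and the embeddings of any one of them with root $u$ have total weight at most $D^k$. Therefore
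\[
\sum_\tau(5\gamma)^\tau\le\sum_{k<L}(20D)^k\le2(20D)^{L-1}.
\]
Multiplying the last two bounds gives $\Sigma\le2\varepsilon L^2(20D)^L$.
\end{proof}

\end{document}
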